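\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lloc}{L^1_{loc}(\mathcal{D})}
\newcommand{\Test}{\mathscr{D}(\mathcal{D})}

\begin{document}

\title[Linear differential constraints: a proof by Kriging]{Linear differential constraints on second order processes: a short proof by Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a measurable second order process on an open subset of $\R^d$, with locally integrable mean and standard deviation, and suppose that its mean solves a linear partial differential equation $T(u)=0$ in the sense of distributions. Henderson, Noble and Roustant proved that almost every trajectory of $U$ solves this equation if and only if every section $k(x,\cdot)$ of the covariance kernel does. We give a short proof of their theorem, under the same hypotheses. A Kriging predictor is a finite linear combination of kernel sections, and by dominated convergence almost every trajectory is a local $L^1$ limit of its own Kriging predictors. The equation passes to this limit. The argument uses no topology on the space of test functions and no countable family of test functions, and its exceptional null set is the same for all operators $T$.
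\end{abstract}

\maketitle

\section{Introduction}

In Gaussian process regression, or Kriging, an unknown function is predicted from finitely many of its values by a linear combination of sections $k_x=k(x,\cdot)$ of a covariance kernel. When this function is known to obey a linear partial differential equation (PDE) $T(u)=0$, it is natural to choose a kernel whose sections obey it too. All predictions are then solutions, by linearity. Is the same true of the trajectories of the underlying process? They are in general much rougher than the kernel sections, so the equation has to be read in the sense of distributions. The answer is known to be yes. We show that it follows directly from the statement about predictions.

\subsection{State of the Art}
Ginsbourger, Roustant and Durrande \cite{GRD16} characterized many linear properties of trajectories through the covariance kernel. Their results cover differential equations understood pointwise, for Gaussian processes with differentiable trajectories; see also \cite{LH18} for smooth Gaussian processes. The distributional statement for general second order processes is the main theorem of Henderson, Noble and Roustant \cite[Proposition 2]{HNR21}, who apply it to the three dimensional wave equation. It appeared in journal form as \cite[Proposition 3.5]{HNR23}.

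The substantial implication goes from the kernel to the trajectories. For a centered process, the proof in \cite{HNR21} has three steps.
\begin{enumerate}[label=(\alph*)]
\item For a fixed test function $\varphi$, the variance of $\int U\,T^*\varphi$ is written as a double integral of $k$ and shown to vanish. This leaves one null set for each $\varphi$.
\item The map $\varphi\mapsto\int U\,T^*\varphi$ is shown to be continuous for the inductive limit topology of the space of test functions, so that a dense set of $\varphi$ suffices.
\item That space is shown to be separable, by means of theorems on LF-spaces and on metrizable Montel spaces.
\end{enumerate}
The same separability result is used in \cite{Hen24} to study Sobolev regularity, and references to shorter proofs of it are given there. Shortening (c) leaves (a) and (b) in place.

Our ingredients come from the classical theory of second order processes. The mean square expansion of a process along a basis of its reproducing kernel Hilbert space comes from the Lo\`eve isometry \cite{BTA04}. The linear space spanned by a measurable second order process is known to be separable, see Cambanis \cite{Cam75}; we reprove this in a few lines. The idea that trajectories lie in the closure of the reproducing kernel Hilbert space is familiar from support theorems for Gaussian measures \cite{KN72}, and from Karhunen--Lo\`eve expansions, which Steinwart \cite{Ste19} establishes when $\int k(x,x)\,dx<\infty$. Closest to our argument is \cite[Section 3.2]{GRD13}, where an operator bounded on $L^2$ is applied term by term to the Karhunen--Lo\`eve expansion of a Gaussian process with continuous kernel. For differential operators, which are unbounded, that paper suggests moving to spaces of differentiable functions.

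\subsection{Contribution}
We prove the theorem of \cite{HNR21} without (a), (b) or (c). The starting point is that, although $T$ is unbounded, a local $L^1$ limit of distributional solutions is a solution. It is therefore enough to approximate the trajectories by solutions in this very weak norm. Kriging predictors do so: their mean square error tends to zero at each point, and its square root is dominated by the standard deviation of the process, which is locally integrable by hypothesis.

The tools are the Fubini--Tonelli theorem, finite dimensional orthogonal projection and dominated convergence. Countability is needed to choose the observation points; when $k$ is continuous, the points with rational coordinates will do. A test function enters the implication only in its last line, after the null set has been fixed. The two easy parts of the theorem, local integrability and the implication from trajectories to kernel, are proved as in \cite{HNR21}.

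\subsubsection{Organization of the paper}
Section \ref{sec:back} fixes the notations and recalls the Kriging formula. Section \ref{sec:main} contains the theorem, its proof and some consequences of the proof. Section \ref{sec:concl} concludes.

\section{Notations and background}\label{sec:back}

\subsection{Notations}
Throughout, $\D\subset\R^d$ is open and $(\Omega,\mathcal F,\Pb)$ is an arbitrary probability space.
\begin{enumerate}[label=\textbf{N.\arabic*},ref=\textbf{N.\arabic*}]
\item The norm of $L^2(\Pb)$ is $\|Y\|=\E[Y^2]^{1/2}$. For functions on $\D$ we write $\langle f,g\rangle=\int_\D f(x)g(x)\,dx$.
\item\label{not:meas} A real process $U=(U(x))_{x\in\D}$ is \emph{second order} if every $U(x)$ is in $L^2(\Pb)$, and \emph{measurable} if $(\omega,x)\mapsto U(x)(\omega)$ is $\mathcal F\otimes\mathcal B(\D)$-measurable. Its trajectories are the functions $U_\omega:x\mapsto U(x)(\omega)$.
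\item For a measurable second order process we set
\begin{gather*}
m(x)=\E[U(x)],\qquad V(x)=U(x)-m(x),\qquad \sigma(x)=\|V(x)\|,\\
k_x(y)=k(x,y)=\E[V(x)V(y)].
\end{gather*}
These are measurable, by Tonelli's theorem applied to positive and negative parts.
\item\label{not:K} For integers $l\ge1$, let $K_l=\{x\in\D:|x|\le l,\ \operatorname{dist}(x,\R^d\setminus\D)\ge1/l\}$. These sets are compact, and each compact subset of $\D$ is contained in one of them.
\end{enumerate}

\subsection{Kriging}\label{sub:krig}
Let $X$ be a finite list of points of $\D$. Delete points from $X$, without changing the span of the variables $V(x_i)$, $x_i\in X$, until these are linearly independent in $L^2(\Pb)$. Their Gram matrix $k(X,X)=(k(x_i,x_j))_{i,j}$ is then invertible. With the column vectors $V(X)=(V(x_i))_i$ and $k(X,x)=(k_{x_i}(x))_i$, the \emph{Kriging predictor} of $V$ is the measurable process
\begin{equation}\label{eq:krig}
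V^X(x)=k(X,x)^\top k(X,X)^{-1}V(X),
\end{equation}
with $V^X=0$ if no point remains. This formula can be read in two ways.
\begin{enumerate}[label=(K\arabic*),ref=(K\arabic*)]
\item\label{K1} \emph{For fixed $\omega$,} the function $V^X_\omega$ is a linear combination of the $k_{x_i}$.
\item\label{K2} \emph{For fixed $x$,} the variable $V^X(x)$ is the point of the span of the $V(x_i)$ nearest to $V(x)$ in $L^2(\Pb)$. Indeed it lies in this span, and the residual is orthogonal to it: $\E[V(X)(V(x)-V^X(x))]=k(X,x)-k(X,x)=0$.
\end{enumerate}

\subsection{Distributional solutions}
Let $T=\sum_{|\alpha|\le n}a_\alpha\partial^\alpha$ with $a_\alpha\in\mathcal C^{|\alpha|}(\D)$, and let $\Test$ be the set of smooth functions with compact support in $\D$. For $\varphi\in\Test$, the function
\[
T^*\varphi=\sum_{|\alpha|\le n}(-1)^{|\alpha|}\partial^\alpha(a_\alpha\varphi)
\]
is continuous and vanishes outside the support of $\varphi$; in particular it is bounded. We say that $T(f)=0$ \emph{in the sense of distributions}, or that $f$ is a \emph{solution}, if $f\in\Lloc$ and
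\begin{equation}\label{eq:sol}
\langle f,T^*\varphi\rangle=0\qquad\text{for all }\varphi\in\Test .
\end{equation}
Solutions form a vector space. We need nothing from distribution theory beyond this definition.

\section{Second order processes under linear differential constraints}\label{sec:main}

We now state the theorem of \cite{HNR21}. Measurability of the process is implicit there, in the use of Tonelli's theorem, and is an explicit hypothesis in \cite{HNR23}. Remark \ref{rk:meas} shows that it cannot be omitted.

\begin{proposition}[Henderson, Noble and Roustant]\label{prop:main}
Let $T=\sum_{|\alpha|\le n}a_\alpha\partial^\alpha$ with $a_\alpha\in\mathcal C^{|\alpha|}(\D)$, and let $U$ be a measurable second order process on $\D$ such that $m,\sigma\in\Lloc$.

\noindent 1) Almost every trajectory of $U$, and every section $k_x$, belongs to $\Lloc$.

\noindent 2) If $T(m)=0$ in the sense of distributions, the following are equivalent:
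\begin{enumerate}[label=(\roman*)]
\item almost surely, $T(U)=0$ in the sense of distributions;
\item for every $x\in\D$, $T(k_x)=0$ in the sense of distributions.
\end{enumerate}
\end{proposition}

Statement $(i)$ asks for a single event of probability one on which $f=U_\omega$ satisfies \eqref{eq:sol}, for all test functions at once.

\begin{proof}
By the hypotheses on $m$, we may replace $U$ with $V=U-m$ in both parts.

\smallskip
\noindent 1) The Cauchy--Schwarz inequality gives $|k_x|\le\sigma(x)\sigma$, so $k_x\in\Lloc$. By Tonelli's theorem, $\E\int_{K_l}|V(x)|\,dx\le\int_{K_l}\sigma<\infty$. Hence almost every $V_\omega$ is integrable on all the $K_l$.

\smallskip
\noindent 2) \underline{$(i)\Rightarrow(ii)$}. Let $x\in\D$ and $\varphi\in\Test$. Since $\E\langle|V(x)V|,|T^*\varphi|\rangle\le\sigma(x)\langle\sigma,|T^*\varphi|\rangle<\infty$, Fubini's theorem gives
\[
\langle k_x,T^*\varphi\rangle=\E\big[V(x)\,\langle V,T^*\varphi\rangle\big]=0 .
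\]

\noindent\underline{$(ii)\Rightarrow(i)$}. Choose points $x_1,x_2,\dots$ such that the $V(x_i)$ are dense in the subset $\{V(x):x\in\D\}$ of $L^2(\Pb)$; their existence is checked below. Let $V^N$ be the Kriging predictor \eqref{eq:krig} built on $x_1,\dots,x_N$. By \ref{K2}, $V^N(x)$ is at least as close to $V(x)$ as each of $0,V(x_1),\dots,V(x_N)$. Thus for every $x$, the error $\|V(x)-V^N(x)\|$ is at most $\sigma(x)$ and tends to $0$. By Tonelli's theorem and dominated convergence, for every $l$,
\begin{equation}\label{eq:approx}
\E\Big[\inf_N\int_{K_l}|V(x)-V^N(x)|\,dx\Big]\le\inf_N\int_{K_l}\|V(x)-V^N(x)\|\,dx=0 .
\end{equation}
So the event $A$ on which the infimum on the left vanishes for all $l$ has probability one.

Let $\omega\in A$. By \ref{K1} and $(ii)$, each $V^N_\omega$ is a solution. In particular these functions are locally integrable, and hence so is $V_\omega$. Given any $\varphi\in\Test$, take $K_l$ containing its support. Then
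\begin{equation}\label{eq:last}
|\langle V_\omega,T^*\varphi\rangle|=\inf_N|\langle V_\omega-V^N_\omega,T^*\varphi\rangle|\le\sup|T^*\varphi|\ \inf_N\int_{K_l}|V_\omega-V^N_\omega|=0 ,
\end{equation}
which proves $(i)$.

\smallskip
\noindent\emph{Existence of the points $x_i$.} Consider the sets $B\subset\Omega\times\D$ whose sections $\{\omega:(\omega,x)\in B\}$, $x\in\D$, all lie in one countably generated sub-$\sigma$-algebra of $\mathcal F$, which may depend on $B$. They form a $\sigma$-algebra containing the measurable rectangles, hence the sets $\{V<q\}$, $q\in\mathbb Q$. So all the $V(x)$ are measurable for the $\sigma$-algebra $\mathcal G$ generated by a single sequence of events. The indicators of $\Omega$ and of the finite intersections of these events span a dense subspace of $L^2(\Omega,\mathcal G,\Pb)$, by the $\pi$-$\lambda$ theorem. This space is therefore separable, and so is its subset $\{V(x):x\in\D\}$.
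\end{proof}

The proof is complete, and nothing below is needed for it.

\begin{remark}[One null set for all constraints]\label{rk:all}
The event $A$ was built without reference to $T$ or to $(ii)$. On $A$, the trajectory $V_\omega$ lies in the closure of $\operatorname{Span}(k_{x_i},\,i\ge1)$ in $\Lloc$. By the estimate \eqref{eq:last}, it satisfies $\langle V_\omega,\psi\rangle=0$ for every bounded, measurable, compactly supported $\psi$ such that $\langle k_{x_i},\psi\rangle=0$ for all $i$. One event thus serves for all operators that annihilate the kernel sections. The proof also applies unchanged to test functions in $\mathcal C^n_c(\D)$, a variant stated in \cite[Remark 3.1]{HNR21}.
\end{remark}

\begin{remark}[Null sets in $\D$]
It suffices to assume $(ii)$ for $x$ in a set $\D_0\subset\D$ whose complement is Lebesgue null. Indeed, choose the $x_i$ in $\D_0$, with $V(x_i)$ dense in $\{V(x):x\in\D_0\}$. The Kriging error then tends to zero almost everywhere, which is enough for \eqref{eq:approx}. The same choice covers processes that are measurable only for the completed product $\sigma$-algebra: there is then a measurable process $V'$ such that, for almost every $x$, $V(x)=V'(x)$ almost surely.
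\end{remark}

\begin{remark}[Some measurability is necessary]\label{rk:meas}
Let $\D=\R$ and let $\Omega$ be the set of countable subsets of $\R$. Call a subset of $\Omega$ \emph{large} if it contains $\{\omega:\omega\supset C\}$ for some countable $C$. Large sets are nonempty and stable under countable intersections. Together with their complements they form a $\sigma$-algebra, on which a probability is defined by giving mass one to the large sets. Put $U(x)(\omega)=0$ if $x\in\omega$, and $U(x)(\omega)=x$ otherwise. Each $U(x)$ vanishes almost surely, so $m=0$ and $k=0$. Yet every trajectory equals $x$ almost everywhere. For $T=d/dx$, statement $(ii)$ holds and $(i)$ fails.
\end{remark}

The constraint is inherited by conditioned Gaussian processes \cite[Proposition 3]{HNR21}. With the standard geostatistical method of conditioning by Kriging \cite{CD12}, this can be seen trajectory by trajectory.

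\begin{proposition}[Conditioned Gaussian processes]
Let $U$ be a Gaussian process satisfying the hypotheses of Proposition \ref{prop:main}, with $T(m)=0$ and $(ii)$. For $X\in\D^p$ with $k(X,X)$ invertible and $u\in\R^p$, set
\[
\tilde U(x)=U(x)+k(X,x)^\top k(X,X)^{-1}\big(u-U(X)\big).
\]
Then $\tilde U$ has the law of $U$ given $U(X)=u$. On an event of probability one that depends on neither $X$ nor $u$, its trajectories are solutions.
\end{proposition}

\begin{proof}
We have $U=m+V^X+(V-V^X)$. The last term is uncorrelated with $U(X)$ by \ref{K2}, hence independent of it. Conditioning therefore amounts to replacing $V(X)$ with $u-m(X)$ in the middle term, which gives $\tilde U$. For $\omega\in A$, the function $\tilde U_\omega$ is the solution $U_\omega$ plus a linear combination of kernel sections.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

The trajectories of a centered second order process inherit the distributional constraints of its kernel because they are limits of their own Kriging predictors. The probabilistic part of this argument is the single estimate \eqref{eq:approx}, in which the differential operator plays no role.

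This makes the hypotheses easy to vary. Take for instance coefficients of Sobolev regularity, a direction suggested in the conclusion of \cite{HNR21}. Let $1\le r\le2$ and $1/r+1/s=1$, and assume $m,\sigma\in L^r_{loc}(\D)$ and $a_\alpha\in W^{|\alpha|,s}_{loc}(\D)$, so that $T^*\varphi\in L^s(\D)$. Since $\E|Y|^r\le\|Y\|^r$, part 1) and \eqref{eq:approx} hold with $r$-th powers under the integrals. Using H\"older's inequality in the Fubini bound and in \eqref{eq:last} then gives the same equivalence. For $r>2$, the mean square error no longer controls the $r$-th moment, and the approximation step would need another argument or further assumptions on the law of $U$.

\end{document}
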